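\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Layer Counts for Integer-Occupied Slices of an Ellipsoid--Slab
at Every Lov\'asz Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut a rational ellipsoid in $\R^d$ by a slab, reduce a lattice with Lov\'asz
parameter $\delta$ in the metric of the inner ellipsoid, and suppose that the
Babai point misses that ellipsoid.  For $\delta=3/4$, Liu found the largest
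number of lattice layers containing feasible points; it is four in the plane.
We treat every $\delta\in(1/4,1]$.  The planar constant is four exactly when
$\delta\ge3/4$.  In general it is $(1+\sqrt2)\tau+O(1)$, where
$\tau=(\delta-1/4)^{-1/2}$, and we determine it exactly outside a set of
$\tau$ of density zero.  The largest number of layers meeting the real body
is determined for all $d$ and $\delta$.  It exceeds the integer constant by an
unbounded amount in the plane, and by at most one when $d\ge3$.  For $d\ge4$
and $\delta\ge0.26$ we give an exact formula for the integer constant.
\end{abstract}

\section{Introduction}

A Lenstra-type algorithm rounds a convex body by an ellipsoid, reduces the
lattice, and tests the nearest-plane point of the centre
\cite{Lenstra,LLL,Babai}.  If the test fails, it branches on the lattice
hyperplanes parallel to the first $d-1$ reduced vectors.  The number of these
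layers that contain feasible lattice points is a directional arithmetic width
in the sense of \cite{DMO}.  For an ellipsoid cut by a slab, let
$L_Z(d,\delta)$ be its largest value when the reduction has parameter
$\delta$.  Let $L_R(d,\delta)$ be the largest number of layers that meet the
real body.

Liu's four-layer theorem \cite{Liu1} states that $L_Z(2,3/4)=4$, whereas
$L_R(2,3/4)=5$.  The sequel \cite{Liu2} proves
$L_Z(d,3/4)=L_R(d,3/4)=\lceil\sqrt{8(2^d-1)}\rceil$ for $d\ge3$ and lists the
other values of $\delta$ as an open problem.

We extend both results to general $\delta$.  Put $\tau=(\delta-1/4)^{-1/2}$.
In the plane we prove
\[
 \Phi(\tau)\le L_Z(2,\delta)\le\Phi\bigl(\sqrt{\tau^2+9}\bigr)
\]
for an explicit step function $\Phi(x)=(1+\sqrt2)x+O(1)$.  The two sides
agree outside a set of $\tau$ of density zero, and the left side shows that
the four-layer bound fails for every $\delta<3/4$.  We also compute
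$L_R(d,\delta)$ in all cases, prove $L_Z\ge L_R-1$ for $d\ge3$, and compute
$L_Z(d,\delta)$ for $d\ge4$ and $\delta\ge0.26$.  In every dimension $d\ge4$
the equality $L_Z=L_R$ fails on an interval of parameters.
Section~\ref{sec:main} contains the full statements.

The upper bounds come from two properties of a body with inner radius $R$.
Any two of its points have inner product at least $-7R^2$.  In the plane, a
line at distance more than $2R$ from the centre cuts a chord of length at most
$R$.  The first property controls the two extreme layers, and the second
pairs each distant occupied odd layer with an empty even one.  The lower
bounds are explicit constructions.

\section{Setting and notation}
\label{sec:setting}

Fix $d\ge2$ and $\delta\in(1/4,1]$, and put
\[
 u=\frac1{\delta-1/4}\ge\frac43,\qquad \tau=\sqrt u,\qquad
 S=1+u+\dots+u^{d-1}.
\]
Instances are those of \cite{Liu1,Liu2}.  The data are a rational quadratic
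polynomial $F$ on $\R^d$ with positive-definite quadratic part and negative
minimum, a full-rank coset $q_0+K\Z^d\subseteq\Z^d$, and integers
$A_0\le B_0$.  Let $A$ and $B$ be the least and greatest integers of
$[A_0,B_0]$ in the $q_1$-projection of $\{F\le0\}$, and assume $A<B$.  The
body is $\mathcal C=\{F\le0,\ A\le q_1\le B\}$.

Choose affine coordinates $(X,Y)\in\R\times\R^{d-1}$ in which the slab is
$|X|\le1$, the sections $X=\text{const}$ are centred at $Y=0$, and the middle
section is $|Y|\le2$.  The \emph{inner ellipsoid} is the unit ball of these
coordinates.  By \cite[Lemma~2.1]{Liu2}, for one choice of the sign of $X$,
\begin{equation}
 \mathcal C=\{|X|\le1,\ |Y|^2\le4(1-\lambda X)(1+\rho X)\},\qquad
 0<\rho\le\lambda\le1.
 \label{eq:normal}
\end{equation}

In this Euclidean structure, let $b_1,\dots,b_d$ be a $\delta$-reduced basis
of the lattice.  Thus its Gram--Schmidt data satisfy $|\mu_{ik}|\le1/2$ and
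$|b_{i+1}^*|^2\ge(\delta-\mu_{i+1,i}^2)|b_i^*|^2$.  The Babai point is a point
$P_0=-\sum e_ib_i^*$ of the coset with all $|e_i|\le1/2$.  The instance is
\emph{admissible} if $P_0$ lies outside the closed inner ellipsoid.  Points of
the coset are called lattice points, and points of $\mathcal C$ are called
feasible.

\begin{definition}
For $j\in\Z$, \emph{level} $j$ is the hyperplane
$P_0+jb_d+\operatorname{span}(b_1,\dots,b_{d-1})$.  Let $J_R$ be the set of
levels meeting $\mathcal C$.  Let $J_Z$ be the set of \emph{occupied} levels,
those containing a feasible lattice point.  The maxima of $|J_R|$ and $|J_Z|$
over admissible instances are $L_R(d,\delta)$ and $L_Z(d,\delta)$.
\end{definition}

Our upper bounds hold for every reduced basis and every tie rule.  In our
examples the input basis is already strictly reduced and no ties occur.  The
results therefore do not depend on such conventions.

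Rescale so that $|b_d^*|=1$, and let $R$ be the resulting radius of the inner
ellipsoid.  By \eqref{eq:normal} there are a unit vector $n$ and a number
$\kappa=\lambda-\rho\in[0,1]$ such that every feasible $P$ satisfies
\begin{equation}
 |f|\le R,\qquad |P|^2-f^2\le4R(R+\kappa f),\qquad\text{where }f=\ip Pn.
 \label{eq:cap}
\end{equation}
Use orthonormal coordinates along $b_1^*,\dots,b_d^*$, and write
$P=(P',P_y,P_z)\in\R^{d-2}\times\R\times\R$.  We call $P_z$ the
\emph{height} and denote the last two coordinate vectors by $\mathbf y$ and
$\mathbf z$.  Put
\[
 e=e_d,\qquad \ell=|b_{d-1}^*|,\qquad \mu=\mu_{d,d-1},\qquad
 \varepsilon=\tfrac12-|\mu|.
\]
A lattice point on level $j$ has
\begin{equation}
 P_y\in\ell(j\mu-e_{d-1}+\Z),\qquad P_z=j-e.
 \label{eq:level}
\end{equation}
Reduction gives $|b_i^*|^2\le u|b_{i+1}^*|^2$.  The last Lov\'asz condition
and admissibility give, respectively,
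\begin{equation}
 \varepsilon(1-\varepsilon)\ell^2\le1-\ell^2/u,\qquad
 4R^2<4|P_0|^2\le S-1+4e^2\le S.
 \label{eq:basic}
\end{equation}
We use the following fact without comment.  If $|\alpha|\ge\alpha_0-\alpha_1$
and $|\beta|\ge\beta_0-\beta_1$ with all $\alpha_i,\beta_i\ge0$, then
$|\alpha\beta|\ge\alpha_0\beta_0-\alpha_0\beta_1-\alpha_1\beta_0$.

Examples will be described by real data.  A \emph{design} consists of:
\begin{itemize}
\item an upper triangular basis with $(b_i)_i=\tau^{d-i}$ and
$(b_{i+1})_i=\pm\tau^{d-i}/2$, the other entries above the diagonal being
arbitrary;
\item a base point $P_0$ of the coset with $|(P_0)_i|\le\tau^{d-i}/2$ for all
$i$, and the radius $R=|P_0|>0$;
\item a unit vector $n$.
\end{itemize}
A point $P$ is \emph{interior} to the design if $f=\ip Pn$ satisfies
\begin{equation}
 f<R,\qquad |P|^2-f^2<4R(R+f).
 \label{eq:interior}
\end{equation}
The second inequality says that $|P|^2<(2R+f)^2$, and it implies $f>-R$.
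The next lemma is a version of \cite[Lemma~3.2 and Proposition~5.2]{Liu2}.

\begin{lemma}[Rational realization]
\label{lem:realize}
If a design has interior points on $k$ levels, then $L_R(d,\delta)\ge k$.
If these are lattice points, then $L_Z(d,\delta)\ge k$.
\end{lemma}

\begin{proof}
Size-reduce each $b_i$ against $b_{i-2},\dots,b_1$; this changes neither the
lattice nor the levels.  In the perturbations below, keep fixed the
coefficients of the chosen points in the frame $(P_0;b_1,\dots,b_d)$.

Decrease $R$ slightly, so that $|P_0|>R$.  Multiply the $i$th coordinate of
the basis vectors and of $P_0$ by $(1+\epsilon)^i$, with $\epsilon>0$ small.
All Lov\'asz conditions become strict.  Then multiply $P_0$ and the
off-diagonal entries by a factor just below one, so that all $|\mu_{ik}|$ and
$|e_i|$ are less than $1/2$.  Every relevant condition, including
\eqref{eq:interior}, is now strict.

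Rotate and scale to coordinates $(X,Y)$ with $R=1$ and $f=-X$.  Replace the
basis and $P_0$ by nearby rational data with common denominator $k_0$.  For
small rational $\rho>0$, the chosen points satisfy $|X|<1$ and
\[
 F:=|Y|^2-4(1-X)(1+\rho X)<0.
\]
Take $q=k_0(X,Y)$, $q_0=k_0P_0$, $K=k_0(b_1,\dots,b_d)$ and $B_0=-A_0=k_0$.
The $X$-projection of $\{F\le0\}$ is $[-1/\rho,1]$.  Hence $A=A_0$, $B=B_0$,
and $(X,Y)$ are the coordinates of \eqref{eq:normal}.  This instance is
admissible and has the required levels.
\end{proof}

\section{Two cap inequalities and the real thresholds}
\label{sec:cap}

\begin{lemma}[Two-point inequality]
\label{lem:pair}
Feasible points $P,Q$ satisfy $|P|\le3R$ and $\ip PQ\ge-7R^2$.  If $D=P-Q$,
$M=(P+Q)/2$ and $\omega=32R^2-|D|^2$, then
\begin{equation}
 \omega\ge0,\qquad |\ip DM|\le\omega/2,\qquad |M|^2\le R^2+\omega/4.
 \label{eq:stable}
\end{equation}
\end{lemma}

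\begin{proof}
Scale to $R=1$, and write $P=f_1n+Y_1$ and $Q=f_2n+Y_2$ with $Y_i\perp n$.
By \eqref{eq:cap}, $|Y_i|^2\le4+4\max(f_i,0)\le6+2f_i$.  Hence $|P|^2\le9$
and
\[
 \ip PQ\ge f_1f_2-\tfrac12(|Y_1|^2+|Y_2|^2)\ge(1-f_1)(1-f_2)-7\ge-7.
\]
It follows that the nonnegative numbers $9-|P|^2$ and $9-|Q|^2$ have sum at
most $\omega$.  Now use $2\ip DM=|P|^2-|Q|^2$ and
$|M|^2=(|P|^2+|Q|^2)/2-|D|^2/4$.
\end{proof}

\begin{lemma}[Distant chords]
\label{lem:chord}
Let $d=2$.  If the line through two feasible points $P,Q$ has distance more
than $2R$ from the origin, then $|P-Q|\le R$.
\end{lemma}

\begin{proof}
Scale to $R=1$ and use orthonormal coordinates $(f,Y)$.  The segment $PQ$ is
feasible, so on it $|f|\le1$ and $|Y|\le2+|f|$.  It avoids the closed disk of
radius $2$, and therefore avoids $f=0$.  After reflections, it lies in
$0<f\le1$ on a line $f\sin\psi+Y\cos\psi=\varrho>2$ with $\cos\psi>0$.  Along
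the segment,
\[
 2<f\sin\psi+(2+f)\cos\psi\le2f+2\cos\psi.
\]
Thus $f\in(1-\cos\psi,1]$.  The length of the segment is the variation of $f$
divided by $\cos\psi$, so it is at most $1$.
\end{proof}

For integers $N\ge1$ define
\begin{equation}
 s_N=\begin{cases}
 N^2/8,&N\text{ odd},\\
 (N+1)^2/9,&N=2,4,6,\\
 1+N^2/8,&N\ge8\text{ even}.
 \end{cases}
 \label{eq:sN}
\end{equation}
Since $1+N^2/8-(N+1)^2/9=(N-8)^2/72$, we always have $s_N\le1+N^2/8$.

\begin{proposition}[Real thresholds]
\label{prop:real}
If two levels in $J_R$ differ by $N$, then $S>s_N$.  Conversely, $S>s_N$
implies $L_R(d,\delta)\ge N+1$.
\end{proposition}

\begin{proof}
Take feasible $P,Q$ with $D_z=N$.  Then $N^2\le32R^2<8S$, which settles odd
$N$.  Let $N$ be even and put $x=|M_z|$.  Since $M_z\in\Z-e$, we have
$|e|\le x$, and \eqref{eq:basic} gives
\[
 S>1+4R^2-4\min(x,\tfrac12)^2.
\]

Suppose $x\le N/16$.  Then $\alpha=N/32+M_z/2$ and $\beta=N/32-M_z/2$ are
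nonnegative, and $\alpha P-\beta Q$ has height $N^2/32+x^2$.
Lemma~\ref{lem:pair} gives
\[
 (N^2/32+x^2)^2\le R^2(9\alpha^2+9\beta^2+14\alpha\beta)=R^2(N^2/32+x^2).
\]
Hence $R^2\ge N^2/32+x^2$ and $S>1+N^2/8\ge s_N$.

Suppose $x>N/16$, and use $3R\ge N/2+x$.  If $x\ge1/2$, then
$S>(N+2x)^2/9$.  This is at least $(N+1)^2/9$, and for $N\ge8$ it is at least
$9N^2/64\ge s_N$.  If $x<1/2$, then $N\le6$ and $S>1+(N+2x)^2/9-4x^2$.  This
concave function of $x$ takes the values $1+N^2/8$ at $N/16$ and $(N+1)^2/9$
at $1/2$.  Again $S>s_N$.

For the converse, take a design with
$P_0=(\tau^{d-1}/2,\dots,\tau/2,-e)$, so that $4R^2=S-1+4e^2$.  If $n'\perp n$
is a unit vector, the points $tR(n\pm\sqrt8\,n')$ are interior for
$0\le t<1$.  With $n'=\mathbf z$ they reach all heights in
$(-\sqrt8R,\sqrt8R)$.  This gives $N+1$ levels on taking $e=1/2$ for odd $N$
and $e=0$ for even $N\ge8$.  For $N=2,4,6$, take $e=1/2$ and choose $n,n'$
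with $n+\sqrt8\,n'=3\mathbf z$.  The heights now fill $(-7R/3,3R)$.  This
interval contains $(N+1)/2$ because $S>s_N$, and it contains $-(N-1)/2$
because $(N-1)/(N+1)<7/9$.  Lemma~\ref{lem:realize} applies.
\end{proof}

\section{Planar two-column bounds}
\label{sec:plane}

In this section $d=2$.  For $x>0$ define
\begin{equation}
 \Phi(x)=\max_{|e|\le1/2}\Bigl(
 \#\{j\text{ even}:|j-e|<\sqrt2\,x\}+\#\{j\text{ odd}:|j-e|<x\}\Bigr).
 \label{eq:Phi}
\end{equation}

\begin{proposition}[Two columns]
\label{prop:plane-lower}
$L_Z(2,\delta)\ge\max\{\Phi(\tau),4\}$.
\end{proposition}

\begin{proof}
Take $b_1=(\tau,0)$, $b_2=(\tau/2,1)$, $n=(1,0)$ and $P_0=(\tau/2,-e)$ with
$e\ne0$.  Then $R>\tau/2$.  An even level $j$ contains the lattice point
$(\tau/2,j-e)$, which is interior if $(j-e)^2<2u$.  An odd level contains
$(0,j-e)$, which is interior if $(j-e)^2<u+4e^2$.  The inequalities in
\eqref{eq:Phi} are strict, so the maximum is attained at some $e\ne0$.  This
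gives $\Phi(\tau)$ levels.  The choice $e=1/2$ gives the levels $-1,0,1,2$,
since $2u$ and $u+1$ both exceed $9/4$.  Apply Lemma~\ref{lem:realize}.
\end{proof}

For the upper bound put $H=\sqrt{u+9}$.  If $3R<H$, every feasible point has
$|P_z|<H$, and so $|J_Z|\le\Phi(H)$.  Assume for the rest of the section that
$3R\ge H$.  We first show that the lattice is close to the one just used.  Put
\[
 \xi=\ell(\tfrac12-|e_1|),\qquad \Delta=u-\ell^2,\qquad V=u+1-4R^2,\qquad
 \chi=\xi+2\Delta/u.
\]
By \eqref{eq:level}, the lattice points are exactly
\begin{equation}
 (i\ell/2+\xi_0+j\nu,\ j-e),\qquad i,j\in\Z,\quad i+j\text{ odd},
 \label{eq:columns}
\end{equation}
for constants with $|\xi_0|=\xi$ and $|\nu|=\varepsilon\ell$.  Call $i$ the
\emph{column} of the point.  This description is preserved by reflection in
either coordinate axis.

\begin{lemma}[Column localization]
\label{lem:local}
We have
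\begin{gather}
 \ell^2>\tfrac{27}5,\qquad 3R<1.64\,\ell,\qquad \varepsilon<\tfrac1{25},\qquad
 0\le\Delta<V\le\tfrac59u-3,\label{eq:local1}\\
 \ell\chi\le V,\qquad 7\chi\le V+2.\label{eq:local2}
\end{gather}
Every feasible lattice point in column $i$ satisfies
$|P_y-i\ell/2|\le\chi$.
\end{lemma}

\begin{proof}
Admissibility and $3R\ge H$ give
\begin{equation}
 u\ge\ell^2\ge(\ell-2\xi)^2>4R^2-1\ge\tfrac49u+3.
 \label{eq:chain}
\end{equation}
Hence $u>27/5$, $\ell^2>27/5$, $\xi<\ell/6$ and $V\le5u/9-3$.  Also
$3R<\frac32\sqrt{\ell^2+1}<1.64\,\ell$, and
\[
 V>\Delta+4\xi(\ell-\xi)\ge\Delta+\tfrac{10}3\xi\ell\ge\Delta+7\xi.
\]
By \eqref{eq:basic} and \eqref{eq:chain},
\[
 \varepsilon(1-\varepsilon)\le\frac{\Delta}{u\ell^2}
 <\frac9{4u+27}-\frac1u\le\frac1{27}.
\]
The last step is equivalent to $(2u-27)^2\ge0$.  Thus $\varepsilon<1/25$.  An
occupied level has $|j|\le3R+1/2<1.86\,\ell$, so
$|j\nu|\le1.86\cdot\frac{25}{24}\Delta/u\le2\Delta/u$.  This proves the last
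assertion of the lemma.

Since $2\ell<u$, we have $\ell\chi\le\xi\ell+\Delta\le V$.  Finally,
$7\chi\le V+\Delta(14/u-1)$.  The last term is nonpositive for $u\ge14$.  For
$u<14$ it is at most
\[
 \Bigl(\frac{5u}9-3\Bigr)\Bigl(\frac{14}u-1\Bigr)
 =\frac{97}9-\frac{5u}9-\frac{42}u\le\frac{97}9-2\sqrt{\frac{70}3}<2.
 \qedhere
\]
\end{proof}

\begin{lemma}[Empty neighbours]
\label{lem:neighbour}
Let $Q$ be a feasible lattice point of height $h\ge0$.
\begin{enumerate}
\item[(a)] If its level is even, then $h<\sqrt2H$.
\item[(b)] If $h\ge H$, its column satisfies $|i|\le2$.
\item[(c)] If $h\ge H$ and $i=0$, the level at height $h-1$ is unoccupied.
\item[(d)] If $h\ge H$ and $i=\pm2$, the level at height $h+1$ is unoccupied,
and $h+1<\sqrt2H$.
\end{enumerate}
The reflected statements hold for negative heights.
\end{lemma}

\begin{proof}
We use $|Q|^2\le9R^2=\frac94(u+1-V)$ and Lemma~\ref{lem:local}.  In (a) the
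column is odd, so $Q_y^2\ge\ell^2/4-\ell\chi\ge(u-5V)/4$.  Hence
$h^2\le2u+9/4<2H^2$.

For (b), suppose $|i|\ge3$.  Since $\Delta/u<5/9$,
\[
 Q_y^2\ge\tfrac94\ell^2-3\ell\chi\ge\tfrac94\ell^2-3\xi\ell-\tfrac{10}3\ell.
\]
By \eqref{eq:chain}, $9R^2<\frac94\ell^2-3\xi\ell+\frac94$.  As
$h^2\ge\ell^2+9$, we obtain
$|Q|^2-9R^2>\ell^2-\frac{10}3\ell+\frac{27}4>0$, a contradiction.

In (d), $Q_y^2\ge\ell^2-2\ell\chi\ge u-3V$.  Thus
$h^2\le(5u+9+3V)/4\le5u/3$, and
$(h+1)^2\le\frac65h^2+6\le2u+6<2H^2$.

It remains to exclude a feasible lattice point $P$ on the level named in (c)
or (d).  Put $s=|P_y-Q_y|$, so that $s\ge|\mu|\ell>0.48\,\ell$.  In (c),
$|Q_y|\le\chi$ gives $|\det(P,Q)|\ge hs-\chi$.  In (d) we may assume $i=2$.
By (b) and parity, the column of $P$ is at most $1$.  Hence $P_y=Q_y-s$ and
$|\det(P,Q)|\ge hs+Q_y\ge hs-\chi$.

Now $H\le3R<1.64\,\ell$ gives $2H\chi/s\le7\chi\le V+2$.  Therefore
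\[
 H^2-2H\chi/s\ge4R^2+6>4R^2(1+s^{-2}),
\]
where we used $4R^2/s^2<(\ell^2+1)/(0.48\,\ell)^2<6$.  In particular
$h-\chi/s\ge H-\chi/s>2R\sqrt{1+s^{-2}}$.  The distance of the line $PQ$ from
the origin, which is $|\det(P,Q)|/\sqrt{s^2+1}$, thus exceeds $2R$.  On the
other hand,
\[
 |P-Q|^2\ge1+\mu^2\ell^2\ge1+\frac{\ell^2}4-\frac\Delta u
 >\frac{\ell^2+1}4>R^2.
\]
This contradicts Lemma~\ref{lem:chord}.
\end{proof}

\begin{proposition}[Planar upper bound]
\label{prop:plane-upper}
Every admissible planar instance has $|J_Z|\le\Phi(H)$.
\end{proposition}

\begin{proof}
We may assume $3R\ge H$.  Call an occupied odd level $j$ \emph{far} if
$|j-e|\ge H$.  A far level is \emph{central} if it has a feasible lattice
point in column $0$, and \emph{outer} otherwise.  Define $\pi:J_Z\to\Z$ by
moving each central far level one step towards height zero, moving each outer
far level one step away from height zero, and fixing all other levels.

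By Lemma~\ref{lem:neighbour}, far levels go to unoccupied even levels.
Suppose two of them have the same image.  Up to reflection, there are then
feasible lattice points in column $\pm2$ at a height $h\ge H$ and in column
$0$ at height $h+2$.  Their midpoint is feasible, and it is a lattice point by
\eqref{eq:columns}.  This contradicts Lemma~\ref{lem:neighbour}(c).  So $\pi$
is injective.

Every odd level in the image has $|j-e|<H$.  If every even level in the image
has $|j-e|<\sqrt2H$, the proof is complete.  Otherwise, by
Lemma~\ref{lem:neighbour} and after reflection, there is a feasible lattice
point $Q$ in column $0$ of height $h\ge\sqrt2H+1$.  Choose $h$ maximal.  From
\[
 \sqrt2H+1\le h\le3R<\tfrac32\sqrt{H^2-8}
\]
we get $H^2>11.2H+72$, and so $H>15$.  For every feasible $P$,
Lemmas~\ref{lem:pair} and~\ref{lem:local} give
\[
 hP_z\ge-7R^2-3R\chi\ge-\tfrac74(4R^2+V)>-\tfrac74H^2.
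\]
The even levels in the image thus have heights in $(-7H^2/(4h)-1,\ h-1]$.
Since $\sqrt2H<h<3H/2$, this interval has length
\[
 h+\frac{7H^2}{4h}<\frac83H<2\sqrt2H-2.
\]
So the image has at most $\lceil\sqrt2H\rceil-1$ even levels.  At least that
many even integers satisfy $|j-e|<\sqrt2H$.  Hence $|J_Z|\le\Phi(H)$.
\end{proof}

\section{Odd-span exclusion in higher dimension}
\label{sec:odd}

Let $d\ge4$, and put
\begin{equation}
 m=\sqrt{\frac S4-\frac u{16}},\qquad g=\Bigl(\frac u{8m}\Bigr)^2,\qquad
 c=\frac u4+g=\frac{uS}{4S-u}.
 \label{eq:mgc}
\end{equation}
From $S\ge1+u+u^2+u^3$ and $u\ge4/3$ we obtain
\begin{equation}
 S\ge\frac{175}{27}>6,\qquad S\ge3u^2\ge4u,\qquad m^2\ge\frac{15S}{64},\qquad
 g\le\frac{u^2}{15S}\le\frac1{45},\qquad c\le\frac S{15}.
 \label{eq:sizes}
\end{equation}
When $|\mu|=1/2$, lattice points on levels of opposite parity differ by at
least $\ell/2$ in the $y$-coordinate.  This accounts for the term $u/4$ in
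$c$.  The term $g$ is the further cost of making their difference orthogonal
to their midpoint.

\begin{proposition}[Odd spans]
\label{prop:odd}
Let $d\ge4$.  If two occupied levels differ by an odd number $N$, then
$N^2<8S-u/4$.  If also $u\le100$, then $N^2<8S-c$.
\end{proposition}

\begin{proof}
Take feasible lattice points $P,Q$ on these levels, with $D,M,\omega$ as in
Lemma~\ref{lem:pair} and $D_z=N$.  Note that $N<\sqrt{8S}<1.16S$.  Write
\[
 |e|=\tfrac12-t,\qquad |e_{d-1}|=\tfrac12-\eta,\qquad \ell^2=u(1-\zeta).
\]
By \eqref{eq:basic}, $\varepsilon\ell^2\le2\zeta$.  Since
$|b_i^*|^2\le u^{d-1-i}\ell^2$ for $i<d$, and $(1-2x)^2\le1-2x$ on $[0,1/2]$,
admissibility gives
\begin{equation}
 4R^2<S-2t-2\eta\ell^2-\zeta(S-1).
 \label{eq:loss}
\end{equation}
The sum $k$ of the two level indices is odd, so \eqref{eq:level} gives
\begin{equation}
 |D_y|\ge\ell(\tfrac12-N\varepsilon),\qquad
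 |M_y|\ge\ell(\tfrac14-\eta-\tfrac12|k|\varepsilon),\qquad M_z=\tfrac k2-e.
 \label{eq:parity}
\end{equation}
In particular $D_y^2\ge u/4-\zeta(u/4+2N)$.  Insert this and \eqref{eq:loss}
into $32R^2=\omega+|D'|^2+D_y^2+N^2$.  As $8+u/4+2N<4S$, we obtain
\begin{equation}
 |D'|^2+\Theta<8S-\frac u4-N^2,\qquad
 \Theta:=\omega+16t+16\eta\ell^2+4S\zeta\ge0.
 \label{eq:Theta}
\end{equation}
This proves the first assertion.

Now let $u\le100$, and suppose $N^2\ge8S-c$.  Then $N>2.8\sqrt S>6$, and
\[
 |D'|^2+\Theta<g,\qquad |D'|^2+D_y^2<8S-N^2\le c\le25+\tfrac1{45}.
\]
By \eqref{eq:stable},
\[
 N|M_z|\le\frac\omega2+\sqrt c\,|M|
 \le\frac g2+\frac12\sqrt{c(S+g)}<2.52\sqrt S.
\]
Thus $|M_z|<0.9<1-t$.  This forces $|k|=1$ and $|M_z|=t$.  From
\eqref{eq:parity} we now get
\[
 |D_yM_y|\ge\frac u8-\frac{\eta\ell^2}2-\zeta\Bigl(\frac u8+\frac{N+1}2\Bigr),
 \qquad
 M_y^2\ge\frac u{16}-\frac{\eta\ell^2}2-\zeta\Bigl(\frac u{16}+\frac12\Bigr).
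\]
The two bracketed factors are at most $S$ and $(S-1)/4$, respectively.  With
\eqref{eq:stable} and \eqref{eq:loss}, this gives
\begin{align*}
 |\ip{D'}{M'}|&\ge|D_yM_y|-\frac\omega2-Nt\ge\frac u8-\frac{N\Theta}8,\\
 |M'|^2&\le R^2+\frac\omega4-M_y^2\le m^2+\frac\Theta4.
\end{align*}
By Cauchy--Schwarz and $gm^2=u^2/64$,
\[
 \frac{u^2}{64}-\frac{Nu}{32}\Theta
 <(g-\Theta)\Bigl(m^2+\frac\Theta4\Bigr)
 \le\frac{u^2}{64}-\Bigl(m^2-\frac g4\Bigr)\Theta.
\]
Hence $\Theta(m^2-g/4-Nu/32)<0$.  But $Nu<\sqrt{8S}\sqrt{S/3}<2S$, so the
second factor is positive by \eqref{eq:sizes}.  This contradicts
$\Theta\ge0$.
\end{proof}

\section{Attaining designs}
\label{sec:designs}

Let $d\ge3$.  Define $p\in\R^{d-2}$ by $p_i=\tau^{d-i}/2$ for $i<d-2$ and
$p_{d-2}=-u/2$.  Given an integer $N$, both constructions use
\begin{equation}
 P_0=(p,\tau/2,-e),\qquad
 e=\begin{cases}1/2,&N\text{ odd},\\0,&N\text{ even}.\end{cases}
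 \label{eq:P0}
\end{equation}
Thus $4|p|^2=S-1-u$ and $4R^2=S-1+4e^2$.  Basis vectors that are not
specified may be chosen in any way that a design allows.

\begin{proposition}[Sharp designs]
\label{prop:sharp}
Suppose that $d\ge5$, or that $d=4$ and $u\le100$.  Let $N\ge7$ satisfy
$N^2<8S-8$ if $N$ is even and $N^2<8S-c$ if $N$ is odd.  Then
$L_Z(d,\delta)\ge N+1$.
\end{proposition}

\begin{proof}
Put $W=\sqrt{8S}$.  We first check that
\begin{equation}
 0.4u^2+3.75u+3.1\le\tfrac74(W-2),
 \label{eq:budget}
\end{equation}
or equivalently $(0.4u^2+3.75u+6.6)^2\le24.5S$.  For $u\ge4/3$,
\begin{align*}
 &24.5(1+u+u^2+u^3)-(0.4u^2+3.75u+6.6)^2\\
 &\qquad=-0.16u^4+21.5u^3+5.1575u^2-25u-19.06\\
 &\qquad\ge u^3\bigl(21.5-0.16u-18.2u^{-2}-19.1u^{-3}\bigr).
\end{align*}
The last bracket is concave, and it is positive at $u=4/3$ and at $u=100$.
If $u>100$, then $d\ge5$, and the additional term $24.5u^4$ in $24.5S$ absorbs
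$-0.16u^4$.  This proves \eqref{eq:budget}.

Take $b_{d-1}=b=(b',\tau,0)$, where $b'=(w,0,\dots,0,u/2)$ and the parameter
$w\in[-\tau,\tau]$ is still free.  Then $|b'|\le u/2+1$ and
$|b|^2\le u^2/4+2u$.  For $0<t\le1/2$, the quantity
\[
 |p-tb'|^2-|p|^2=\tfrac12tu^2-tw\tau^{d-1}+t^2(w^2+u^2/4)
\]
is at most $tu(1/2-3u/8)\le0$ at $w=\tau$ and at least $3tu^2/2$ at $w=-\tau$.
Hence, as $w$ varies,
\begin{equation}
 |p-tb'|^2-|p|^2\quad\text{takes every value in }[0,\,3tu^2/2].
 \label{eq:tune}
\end{equation}

In each case below we find lattice points on $N+1$ levels that satisfy
$f\le R$ and the second inequality of \eqref{eq:interior}.  These points and
$n$ lie in a linear subspace of dimension at most three.  Since $d\ge4$, we
can rotate $n$ slightly towards a vector orthogonal to that subspace.  This
multiplies every $f$ by a factor just below one and makes the points interior,
so that Lemma~\ref{lem:realize} applies.

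\emph{Even $N$.}  By \eqref{eq:tune}, choose $w$ with
$|p-b'/2|^2-|p|^2=u/4$.  Then $P_1=P_0-b/2$ has norm $R$.  Put
$b_d=b/2+\mathbf z$.  Level $j$ contains the lattice point $P_0+j\mathbf z$ if
$j$ is even and $P_1+j\mathbf z$ if $j$ is odd.  We use these for
$|j|\le N/2$.  Let $n=P_0/R$ if $N/2$ is even, and $n=P_1/R$ otherwise.

If $j\equiv N/2\pmod2$, then $f=R$ and $|P|^2-f^2\le N^2/4<8R^2$.  For the
other $j$,
\[
 f=R-\frac{|b|^2}{8R},\qquad
 |P|^2-f^2\le\frac{|b|^2}4+\Bigl(\frac N2-1\Bigr)^2.
\]
So we need $\frac34|b|^2+(N/2-1)^2<8R^2$.  By \eqref{eq:budget},
$\frac34|b|^2\le W-2$.  Since $\sqrt{32}R=\sqrt{W^2-8}\ge W-1$, we also have
$(N/2-1)^2<(\sqrt8R-1)^2\le8R^2-(W-2)$, as required.

\emph{Odd $N$.}  Choose $\sigma=\pm1$ with $4\mid N+\sigma$, and put
$t_0=(N+\sigma)/(4N)\in[2/9,2/7]$.  We have
\[
 \Bigl(m+\frac{\sigma\sqrt g}{2N}\Bigr)^2-|p|^2
 =\frac14+\frac{3u}{16}+\frac{\sigma u}{8N}+\frac g{4N^2}.
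\]
This number is positive and less than $0.26+0.21u\le u^2/3\le3t_0u^2/2$.  By
\eqref{eq:tune}, we can choose $w$ and a unit vector $v\in\R^{d-2}$ with
$p-t_0b'=(m+\sigma\sqrt g/(2N))v$.  Put
\[
 M=(mv,\tau/4,0),\qquad D=(-\sigma\sqrt g\,v,\ \sigma\tau/2,\ N),\qquad
 b_d=\frac1N\Bigl(D+\frac{N-\sigma}2\,b\Bigr).
\]
The last two coordinates of $b_d$ are $\tau/2$ and $1$, as a design requires.
Moreover,
\begin{equation}
 |M|=R,\qquad \ip DM=0,\qquad |D|^2=N^2+c<W^2=32R^2,\qquad
 P_0=M-\frac D{2N}+t_0b.
 \label{eq:odd-design}
\end{equation}
The point
\[
 M+\frac D2=P_0+\frac{N+1}2\,b_d-\frac{N+2-\sigma}4\,b
\]
is a lattice point.  Subtracting $ib_d$ and adding a multiple of $b$ gives,
for $0\le i\le N$, lattice points on $N+1$ different levels:
\[
 Z_i=M+\Bigl(\frac12-\frac iN\Bigr)D+\theta_ib,\qquad
 \theta_i\in[0,1),\quad \theta_i\equiv-\frac{i(N-\sigma)}{2N}\pmod1.
\]

Let $n=M/R$ and $\beta=-\ip bM$.  From $|P_0|=|M|$ and
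\eqref{eq:odd-design} we get $\beta=|P_0-M|^2/(2t_0)>0$.  Thus $Z_i$ has
$f=R-\theta_i\beta/R\le R$.  Also $|Z_i|^2-f^2\le|Z_i-M|^2$.  The second
inequality of \eqref{eq:interior} therefore follows from
\begin{equation}
 \Bigl(\frac12-\frac iN\Bigr)^2|D|^2+\theta_i\Psi<\frac{W^2}4,\qquad
 \Psi:=|b|^2+|\ip Db|+4\beta.
 \label{eq:row}
\end{equation}
Since $\sqrt g<0.15$, we have $|\ip Db|\le0.15(u/2+1)+u/2$.  Next,
$P_0-M=(t_0b'-D'/(2N),\,\tau/4,\,-1/2)$ and $|D'|/(2N)<0.05\,t_0$, so
\[
 4\beta\le\frac47\Bigl(\frac u2+1.05\Bigr)^2
 +\frac92\Bigl(\frac u8+\frac12\Bigr).
\]
Adding these bounds and using \eqref{eq:budget} gives
$\Psi\le\frac{11}{28}u^2+3.7375u+3.03\le\frac74(W-2)$.

For $i=0,N$ we have $\theta_i=0$, and \eqref{eq:row} holds.  For the other
$i$ it suffices that $\theta_i\Psi<W^2i(N-i)/N^2$.  The functions
$(x-1)/x^2$ and $(x-2)/x^2$ decrease for $x\ge4$, and $N<W$.  If $i=1$ or
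$N-1$, the right side therefore exceeds $W-1$, while
$\theta_i=1/2\pm1/(2N)\le4/7$.  If $2\le i\le N-2$, it exceeds $2(W-2)$, while
$\theta_i<1$.  This proves \eqref{eq:row} in all cases.
\end{proof}

\begin{proposition}[Loss of at most one level]
\label{prop:one}
For $d\ge3$ and every $\delta$, $L_Z(d,\delta)\ge L_R(d,\delta)-1$.
\end{proposition}

\begin{proof}
Put $N=L_R(d,\delta)-1$ and $h=N/2$.  By Proposition~\ref{prop:real}, $N$ is
the largest integer with $s_N<S$.  Since $S\ge37/9>s_5$, we have $h\ge5/2$.
Since $(N+1)^2\ge8(S-1)\ge(2u+1)^2$, we also have $h\ge u$.  We shall occupy
the $N$ levels at heights $h,h-1,\dots,1-h$.

Use \eqref{eq:P0}, with $b_{d-1}=b_{d-2}/2+\tau\mathbf y$ and
$b_d=\pm(\tau/2)\mathbf y+\mathbf z$.  Then $2\tau\mathbf y$ is a lattice
vector.  So level $j$ contains a lattice point $(p,y_j,j-e)$, where
$|y_j|=\tau/2$ for even $j$, $y_j=0$ on one odd class modulo $4$, and
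$y_j=\tau$ on the other.  The sign in $b_d$ selects the class.  The two
extreme indices have sum $1+2e$, so if both are odd they are congruent modulo
$4$.  We can therefore arrange that $y_j=0$ at each odd extreme level.

Put $a=|p|$ and $r=R^2-a^2=u/4+e^2$, and let $T$ be the chosen point of height
$h$.  We claim that
\begin{equation}
 |T|<3R,\qquad (h-1)^2<8R^2-8r.
 \label{eq:top}
\end{equation}
If $N\ne6$, then $S>s_N$ says that $h^2<8R^2$, which gives the first claim.
The second follows from $(h-1)^2<8R^2-\sqrt{32}R+1$ and $\sqrt{32}R\ge8r+1$.
The latter holds because $8(u^2+u+1)\ge(2u+3)^2$ and $8(u^2+u)\ge(2u+1)^2$.
If $N=6$, then $S-1>40/9$ and $y_3=0$.  The two claims become
$9<2(S-1)+u/4$ and $2<S-1-u$.  The first is immediate, and the second follows
from $S-1-u\ge\max(u^2,40/9-u)$.

Take $n=((\cos\varphi)p/a,\,0,\,\sin\varphi)$, where $\varphi$ is the least
positive solution of $a\cos\varphi+h\sin\varphi=R$.  Here
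$r\le(h+1)/4\le0.14h^2$, and
\[
 \tan\frac\varphi2=\frac r{(R+a)(h+\sqrt{h^2-r})}.
\]
Also $a^2/r\ge u^2/(u+1)\ge16/21$, so $a>0.65R$.  It follows that
\[
 \sin\varphi\le\frac{2r}{1.65\cdot1.92\,Rh}<\frac{2r}{3Rh}.
\]
For $1\le i\le2h-1$, the chosen point $P$ of height $h-i$ has
$f=R-i\sin\varphi<R$ and $(2R+f)^2\ge9R^2-4ri/h$.  If $i=1$, then
\eqref{eq:top} and $u\le4r$ give
\[
 |P|^2\le R^2+\tfrac34u+(h-1)^2<9R^2-5r.
\]
If $i\ge2$, then $|P|^2\le R^2+(h-1)^2<9R^2-8r$.  At the bottom level this
uses $|y_j|\le\tau/2$, and at the others it uses $|P_z|\le h-2$ and
$3u/4\le2h-3$.  All these points are therefore interior.  The point $T$ has
$f=R$ and $|T|<2R+f$, so it becomes interior when $\varphi$ is decreased
slightly.  Apply Lemma~\ref{lem:realize}.
\end{proof}

\section{Layer constants for general \texorpdfstring{$\delta$}{delta}}
\label{sec:main}

Recall that $u=\tau^2=1/(\delta-1/4)$ and $S=1+u+\dots+u^{d-1}$.

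\begin{theorem}[Real layer constant]
\label{thm:real}
For all $d\ge2$ and $\delta\in(1/4,1]$, with $s_N$ as in \eqref{eq:sN},
\[
 L_R(d,\delta)=1+\max\{N:s_N<S\}.
\]
\end{theorem}

\begin{proof}
Apply the first part of Proposition~\ref{prop:real} to the extreme levels of
$J_R$.  The second part gives attainment.
\end{proof}

\begin{theorem}[Planar integer layer constant]
\label{thm:plane}
For every $\delta\in(1/4,1]$, with $\Phi$ as in \eqref{eq:Phi},
\[
 \boxed{\Phi(\tau)\le L_Z(2,\delta)\le\Phi\bigl(\sqrt{\tau^2+9}\bigr).}
\]
In particular,
\[
 (1+\sqrt2)\tau-1\le L_Z(2,\delta)<(1+\sqrt2)\sqrt{\tau^2+9}+2.
\]
The set of $\tau\le T$ with $L_Z(2,\delta)\ne\Phi(\tau)$ has Lebesgue measure
$O(\log T)$ as $T\to\infty$.
\end{theorem}

\begin{proof}
The boxed inequalities are Propositions~\ref{prop:plane-lower}
and~\ref{prop:plane-upper}.  For $e=1/2$, the distances $|j-e|$ in either
parity class are $1/2,3/2,5/2,\dots$.  Hence $\Phi(x)\ge(1+\sqrt2)x-1$.  An
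open interval of length $2v$ contains fewer than $v+1$ integers of one parity,
so $\Phi(x)<(1+\sqrt2)x+2$.

The function $\Phi$ is nondecreasing and integer-valued, so it has $O(x)$
jumps in $[1,x]$.  The two boxed bounds agree unless a jump lies in
$[\tau,\sqrt{\tau^2+9}]$.  A jump at $x$ does so for an interval of $\tau$ of
length at most $9/x$.  Each dyadic range of jumps therefore contributes
measure $O(1)$.
\end{proof}

\begin{corollary}[Exact range of the four-layer bound]
\label{cor:four}
$L_Z(2,\delta)=4$ if and only if $\delta\ge3/4$.  Moreover,
$L_Z(2,\delta)=5$ for $49/68\le\delta<3/4$, and $L_R(2,\delta)=4$ if and only
if $\delta\ge13/16$.
\end{corollary}

\begin{proof}
If $\delta\ge3/4$, a $\delta$-reduced basis is $3/4$-reduced.  Liu's theorem
\cite[Theorem~7.1]{Liu1} gives $|J_Z|\le4$ for admissible planar instances
with such a basis.  As noted in \cite[Section~2]{Liu2}, it holds on the closed
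range $|\mu|,|e_i|\le1/2$.  Proposition~\ref{prop:plane-lower} gives equality.
If $\delta<3/4$, then $\tau>\sqrt2$, and $e=0$ shows that $\Phi(\tau)\ge5$.
The other claims follow from Theorem~\ref{thm:real}: the inequality $S\le s_5$
means $\delta\ge49/68$, and $S\le s_4$ means $\delta\ge13/16$.
\end{proof}

\begin{theorem}[Integer layer constant above the plane]
\label{thm:high}
For all $d\ge3$ and $\delta\in(1/4,1]$,
\[
 L_R(d,\delta)-1\le L_Z(d,\delta)\le L_R(d,\delta).
\]
For $d\ge4$ and $0.26\le\delta\le1$,
\[
 \boxed{L_Z(d,\delta)=1+\max\{N:N^2<8S-c_N\},}\qquad
 c_N=\begin{cases}8,&N\text{ even},\\ uS/(4S-u),&N\text{ odd}.\end{cases}
\]
For $d\ge5$ and $\delta<0.26$, the same formula holds provided that no odd
square lies in $[8S-c,\,8S-u/4)$, where $c=uS/(4S-u)$.  This interval has
length less than $u^{3-d}/15$.
\end{theorem}

\begin{proof}
The first assertion is Proposition~\ref{prop:one} together with
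$J_Z\subseteq J_R$.  Let $d\ge4$, and note that $\delta\ge0.26$ means
$u\le100$.  By \eqref{eq:sizes}, $8S-c>49$, so the boxed maximum is at least
$7$.  Proposition~\ref{prop:sharp} gives the lower bound.

For the upper bound, let $N$ be the difference of the extreme occupied levels,
so that $|J_Z|\le N+1$.  We may assume $N\ge8$.  Then $N^2<8S-c_N$, by
Proposition~\ref{prop:real} if $N$ is even and by Proposition~\ref{prop:odd}
if $N$ is odd.  For $u>100$ we use the first part of that proposition and the
hypothesis on odd squares.  The excluded interval has length
$g\le u^2/(15S)<u^{3-d}/15$.
\end{proof}

\begin{remark}[Real and integer counts]
In the plane, $L_R=2\sqrt2\,\tau+O(1)$.  Hence $L_R-L_Z\to\infty$ and
$L_Z/L_R\to(2+\sqrt2)/4$ as $\delta\downarrow1/4$.  For fixed $d\ge4$, the
quantity $\sqrt{8S}$ increases continuously by more than $2$ as $\delta$
decreases from $1$ to $0.26$, so it crosses an odd integer $N$.  Just after
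the crossing, $L_R=N+1$ and $L_Z=N$.  For example, $d=4$ and $\delta=0.848$
give $8S=81.15\ldots$ and $c=0.43\ldots$, so that $L_R=10$ and $L_Z=9$.
\end{remark}

\section{Relation to prior work and limitations}

The problem, the normal form \eqref{eq:normal}, and the values at
$\delta=3/4$ are due to Liu \cite{Liu1,Liu2}.  Several steps above develop
ideas from those papers.  Lemma~\ref{lem:pair} adds inner-product information
to their diameter estimate.  Lemma~\ref{lem:neighbour} is modelled on the
exclusion of rows $3$ and $2$ by a shared cap in \cite{Liu1}.  The even case
of Proposition~\ref{prop:sharp} and the final rotation of the axis adapt the
two-step walk of \cite[Section~4]{Liu2}.  The bound on $|P_0|$ in
\eqref{eq:basic} is the standard nearest-plane estimate \cite{Babai}.

The four-layer theorem, whose proof uses a computer certificate, enters only
the upper bound for $3/4\le\delta<13/16$ in Corollary~\ref{cor:four}.
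Theorems~\ref{thm:real}, \ref{thm:plane} and~\ref{thm:high} do not depend on
it and need no machine computation.

The question about general $\delta$ in \cite{Liu2} is answered here completely
for the real constant.  For the integer constant some cases remain.  In the
plane, Theorem~\ref{thm:plane} leaves a bounded ambiguity on a set of $\tau$
of density zero, which includes many small values.  Its lower bound is not
always exact: $\Phi(\tau)=3$ at $\delta=1$.  For $d=3$, for $d=4$ with
$\delta<0.26$, and for the exceptional parameters in
Theorem~\ref{thm:high}, our bounds leave two possible values.  Stronger
notions of reduction and bodies with several slabs are not considered.

\end{document}
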